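\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\Q{{\mathbb{Q}}}
\def\T{{\mathbb{T}}}
\def\F{{\mathcal{F}}}
\def\A{{\mathcal{A}}}
\def\d{{\rm d}}
\def\lc{{\rm lc}}
\def\div{{\rm div}}
\def\j{{\mathbf{j}}}
\def\av#1{\langle #1\rangle}

\begin{document}
\title{On the Completeness of the Systematic Procedure\\ for Proving Entropy Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Guo, Yuan, and Gao obtained sufficient conditions for the concavity of the R\'enyi entropy power by adding integration by parts identities to an integrand until it is pointwise nonnegative. In this paper, we find all orders and dimensions in which this procedure proves every true inequality $\int uE\,\d x\ge0$. Here $u$ is a smooth positive density in $n$ variables, periodic or suitably decaying, and $E$ is a polynomial in the derivatives of $\log u$, homogeneous of total order $2m$. For general $E$, the procedure is complete if and only if $m=1$, or $n=1$ and $m\le3$. For orthogonally invariant $E$, it is complete if and only if $m\le2$ or $(n,m)=(1,3)$. As an application, the $p$-th Tsallis entropy has a nonnegative third derivative along all smooth positive periodic solutions of $u_t=(u^p)_{xx}$, $p>0$, exactly when $p\le(74+\sqrt{865})/87$. We also show that in high order, already for $n=1$, the parameter range of such an inequality can be any effectively closed subset of $\R$.
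\end{abstract}

\section{Introduction}

For a probability density $u$ on $\R^n$ and $p>0$, the {\em R\'enyi entropy} and the {\em Tsallis entropy} are
$$H_p(u)=\frac1{1-p}\log\int u^p\,\d x,\qquad S_p(u)=\frac1{1-p}\Big(\int u^p\,\d x-1\Big).$$
Both are read as Shannon's entropy when $p=1$. Costa \cite{Costa} proved that $\exp(\frac2nH_1)$ is concave in time along the heat equation. Savar\'e-Toscani \cite{ST} extended this to a power of $\exp H_p$ along the {\em nonlinear heat equation} $u_t=\Delta u^p$, and Cheng-Geng \cite{CG} determined the signs of the third and fourth derivatives of $H_1$ for $n=1$. Each of these results rests on an inequality
\begin{equation}\label{eq-main}
\int u^{\alpha}E\,\d x\ge0,
\end{equation}
where $E$ is a polynomial in the derivatives of $\log u$ whose monomials have total order $2m$. The $m$-th time derivative of $S_p$ has this form, and its integrand is invariant under orthogonal transformations.

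There is a systematic procedure for proving \eqref{eq-main}. One lists the {\em constraints} given by integration by parts, and looks for a combination of them whose difference with $E$ is pointwise nonnegative. The procedure was introduced for evolution equations by J\"ungel-Matthes \cite{JM}, and was developed for entropy derivatives by Zhang-Anantharam-Geng \cite{ZAG} and Guo-Yuan-Gao \cite{GYG1,GYG2}. In \cite{GYG}, it was combined with quantifier elimination to give a sufficient condition $\Phi(n,p,\mu)$ for the concavity of $\exp(\frac\mu nH_p)$. A failure of the procedure is not known to disprove the inequality. As pointed out in \cite{GYG}, there might be further constraints.

In this paper, we decide for each $n$ and $m$ whether the procedure is {\em complete}, that is, whether it proves all true inequalities \eqref{eq-main}. We take $\alpha\ne0$ for smooth positive periodic densities, or $\alpha>0$ for suitably decaying ones on $\R^n$. The answer, Theorem \ref{th-main}, is displayed in Table \ref{tab1}. It is an analogue for integral inequalities of Hilbert's classification \cite{Hilbert} of the cases in which nonnegative forms are sums of squares (SOS).

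\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
 & $m=1$ & $m=2$ & $m=3$ & $m\ge4$\\ \hline
$n=1$ & complete & complete & complete & incomplete\\ \hline
$n\ge2$, invariant $E$ & complete & complete & incomplete & incomplete\\ \hline
$n\ge2$, general $E$ & complete & incomplete & incomplete & incomplete\\ \hline
\end{tabular}
\caption{Completeness of the procedure}\label{tab1}
\end{table}

In the complete cases, a failure of the procedure disproves the inequality, and quantifier elimination gives necessary and sufficient conditions on the parameters. We use this to find the exact range of $p$ for the third derivative of $S_p$ along the nonlinear heat equation on the circle. In the incomplete cases, some true inequality is missed even if all polynomial constraints and all pointwise inequalities are allowed. For sufficiently large $m$, we show that no effective enlargement of the procedure is complete.

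The paper is arranged as follows. In Section 2, we describe the procedure and state the main theorem. The complete cases are proved in Section 3 and the incomplete cases in Section 4. In Section 5, we study inequalities with a parameter. Section 6 contains a comparison with earlier work, and Section 7 the conclusions.

\section{Proof Procedure}

\subsection{Notations}

Throughout, $u=e^f$. A {\em form of weight $k$} is a real polynomial in the derivatives $\partial^{\j}f$, $|\j|\ge1$, all of whose monomials have total order $k$. Denote the space of these forms by $\F_{k,n}$. Multiplication by $u^k$ identifies it with the space of $k$th-order differential forms of \cite{GYG}. The {\em order} of a form is the largest order of a derivative occurring in it. A form is {\em invariant} if $E(f\circ O)=E(f)\circ O$ for all orthogonal matrices $O$. For $n=1$, we write $f_j=f^{(j)}$, and every form of even weight is invariant.

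Let $\av{E}=\int uE\,\d x$, where the integral is over a period cell if $f$ is periodic and over the domain of $f$ otherwise. We call $E$ {\em valid} if $\av E\ge0$ for all smooth periodic $f$. The common period of the variables and the total mass of $u$ are irrelevant by homogeneity. Replacing $f$ with $\alpha f$ reduces \eqref{eq-main} to $\alpha=1$.

\subsection{The procedure and the main theorem}

A form $R$ is a {\em constraint} if $\av R=0$ for all smooth periodic $f$. For instance,
$$\delta_iJ=u^{-1}\partial_i(uJ)=\partial_iJ+J\,\partial_if,\qquad J\in\F_{k-1,n},$$
is a constraint of weight $k$. Write $E\equiv E'$ if $E-E'$ is a constraint. We call $E$ {\em provable} if $E\equiv S$ for a form $S$ which is nonnegative as a polynomial on the space of derivatives. This covers SOS certificates, and also pointwise inequality constraints such as the trace inequality used in \cite{GYG}. Provable forms are valid.

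\begin{theorem}\label{th-main}
Let $n,m\ge1$.
\begin{enumerate}
\item Every valid form in $\F_{2m,n}$ is provable if and only if $m=1$, or $n=1$ and $m\le3$.
\item Every valid invariant form in $\F_{2m,n}$ is provable if and only if $m\le2$ or $(n,m)=(1,3)$.
\end{enumerate}
In the complete cases, every valid form is a sum of squares of forms of weight $m$ plus constraints $\delta_iJ$.
\end{theorem}

We will use two simple facts. First, the constraints $\delta_iJ$ reduce any form of weight $2m$ to order at most $m$. Indeed, a monomial $M\,\partial_i\partial^\j f$ with $|\j|\ge m$ is equivalent to $-\partial^\j f\,\delta_iM$, which has lower order. Second, a nonnegative form of weight $2m$ has order at most $m$, because it is affine in the derivatives of higher order.

\subsection{Test functions}

Let $\A_n$ be the set of smooth positive $u$ on $\R^n$ such that $uM$ is integrable for every monomial $M$ in the derivatives of $f$, including $M=1$. The next lemma shows that Theorem \ref{th-main} holds equally for these densities.

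\begin{lemma}\label{lm-Rn}
A form $E\in\F_{k,n}$ is valid if and only if $\av E\ge0$ for all $u\in\A_n$.
\end{lemma}
\begin{proof}
Let $E$ be valid and $u\in\A_n$. Take a smooth cutoff $0\le\chi\le1$ equal to $1$ near the origin, and put $v=\chi(x/L)^{k+1}u$ with $L\ge1$. The function $v+\epsilon$ is constant outside a compact set, so the inequality applies to it. Its integrand is a linear combination of terms
$$(v+\epsilon)^{1-r}\prod_{i=1}^r\partial^{\j_i}v,\qquad \sum|\j_i|=k.$$
These are bounded by a finite sum of terms $Cu|M|$, uniformly in $\epsilon$ and $L$. Let $\epsilon\to0$ and then $L\to\infty$.

Conversely, let $f$ be periodic and apply the inequality to $f-\epsilon^2|x|^2$. After multiplication by $\epsilon^n$, the integral tends to a positive multiple of $\av E$.
\end{proof}

\begin{lemma}\label{lm-cap}
Let $k$ be even and $E\in\F_{k,1}$ valid. There is a constant $C$ such that for every smooth $f$ on an interval $[x_0,x_1]$,
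$$\int_{x_0}^{x_1}uE\,\d x\ge-C\big(B(x_0)+B(x_1)\big),\qquad B=u\max_{1\le j\le k}|f_j|^{(k-1)/j}.$$
\end{lemma}
\begin{proof}
Let $\rho=\max_j|f_j(x_1)|^{1/j}$. Continue $f$ to $x>x_1$ by
$$f(x_1)+\chi(\rho(x-x_1))\sum_{j=1}^kf_j(x_1)(x-x_1)^j/j!.$$
This is eventually constant and adds $O(B(x_1))$ to the integral. Do the same at $x_0$, and reflect evenly to obtain a periodic $C^k$ function. Since $k$ is even, reflection preserves $E$. The lemma follows by smoothing.
\end{proof}

Fix $m$. We call a smooth function $f$ on an open set a {\em profile} if $uM$ is integrable for all monomials of weight $2m$, and $\av E\ge0$ for all valid $E$ of weight $2m$. Then $\av R=0$ for every constraint $R$ of weight $2m$. Periodic functions and logarithms of elements of $\A_n$ are profiles. By Lemma \ref{lm-cap}, so is a function on an interval for which the integrals converge and $B\to0$ at both ends.

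\section{The complete cases}

\subsection{The lowest weights}

If $m=1$, then $E\equiv\sum a_{ij}\partial_if\,\partial_jf$. Testing with $f=\sin(\omega\cdot x)$, $\omega\in\Z^n$, shows that this quadratic form is positive semidefinite when $E$ is valid.

If $n=1$ and $m=2$, the constraint $\delta(f_1^3)=3f_1^2f_2+f_1^4$ gives
$$E\equiv a(f_2+f_1^2/3)^2+bf_1^4.$$
Let $E$ be valid. Testing with $f=\epsilon\sin x$ gives $a\ge0$. For $f=3\log x$ on $[1,L]$, the integral is $81b\log L$, while $B$ is constant. So $b\ge0$ by Lemma \ref{lm-cap}.

\subsection{Weight six in dimension one}

Introduce $m_1=f_1^3$, $m_2=f_1f_2$, $m_3=f_3$. The only monomial of weight $6$ and order at most $3$ which is not quadratic in the $m_i$ is $f_2^3$, and it can be eliminated with $\delta(f_1f_2^2)$. Hence $E\equiv\sum E_{ij}m_im_j$. Two further constraints are
$$R_1=\delta(f_1^5)=m_1^2+5m_1m_2,\qquad R_2=\delta(f_1^3f_2)=m_1m_2+3m_2^2+m_1m_3.$$

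\begin{lemma}\label{lm-six}
If $E$ is valid, then $\sum E_{ij}G_{ij}\ge0$ for all positive semidefinite matrices $G$ satisfying
\begin{equation}\label{eq-G}
G_{11}+5G_{12}=0,\qquad G_{12}+3G_{22}+G_{13}=0.
\end{equation}
Consequently, $\sum E_{ij}m_im_j$ is an SOS plus a combination of $R_1$ and $R_2$.
\end{lemma}
\begin{proof}
System \eqref{eq-G} has positive definite solutions, for instance with $G_{11}=G_{22}=1$ and $G_{33}$ large. So the span of $R_1,R_2$ contains no nonzero semidefinite form, and its sum with the SOS cone is closed. The second assertion thus follows from the first by duality. It also suffices to prove the first assertion for positive definite $G$ with $G_{11}=1$.

Testing with $\epsilon\sin x$ gives $E_{33}\ge0$. We may therefore decrease $G_{33}$ until $G$ has a null vector $(a,b,-1)$. This vector and \eqref{eq-G} determine $G$ up to a scalar. In particular, $G_{12}=-\frac15$ and $G_{22}=\frac13(\frac15-a+\frac b5)$. The inequality $G_{22}>G_{12}^2$ becomes
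\begin{equation}\label{eq-q}
q(-\tfrac15)>0,\qquad\hbox{where } q(z)=2z^2-bz-a.
\end{equation}
It suffices to find a nonconstant profile solving
\begin{equation}\label{eq-ode}
f_3=af_1^3+bf_1f_2.
\end{equation}
Indeed, its matrix $(\av{m_im_j})$ satisfies \eqref{eq-G} and has the same null vector, so it is a positive multiple of $G$.

Where $f_1\ne0$, put $z=f_2/f_1^2$. Then \eqref{eq-ode} is equivalent to
\begin{equation}\label{eq-par}
\d z=-q(z)\,\d f,\qquad \d\log|f_1|=z\,\d f,\qquad \d x=\d f/f_1.
\end{equation}
Let $I$ be the component of $\{q>0\}$ containing $-\frac15$. It is $\R$ or a half-line. Solve \eqref{eq-ode} with $f_1(0)=0$, taking $f_2(0)=1$ if $I$ is unbounded above and $f_2(0)=-1$ otherwise. The solution is even. For $x>0$, $z$ enters $I$ from infinity, and \eqref{eq-par} continues the solution while $z$ runs through all of $I$.

{\bf Case 1:} $I=\R$. As $z\to-\infty$, $f$ converges and $f_1\sim c|z|^{-1/2}$ with $c>0$. Hence $x$ tends to a finite $x_1$, and $(f_1,f_2)\to(0,-c^2)$. The solution is also even about $x_1$, so it is periodic.

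{\bf Case 2:} $I$ has a finite endpoint $z_0$. The function $W=u|f_1|^5$ satisfies
$$\d\log W=-(1+5z)\,\d z/q(z).$$
Since $z$ approaches $z_0$ while moving away from $-\frac15$, and $1/q$ is not integrable at $z_0$, $W$ decreases to $0$. Also, $uf_1^6|\d x|=|\d W|/|1+5z|$ is integrable near $z_0$. Each $f_j/f_1^j$ is a polynomial in $z$ and so stays bounded there. Thus all the integrals converge and $B\to0$. By evenness the same holds at the other end, and $f$ is a profile.
\end{proof}

\subsection{Invariant forms of weight four}

Let $n\ge2$, $\xi=\nabla f$, and $H=\nabla^2f$. Denote the traceless part of a matrix $X$ by $X^\circ$. The invariant forms of weight $4$ are spanned by the complete contractions $\Delta^2f$, $\xi\cdot\nabla\Delta f$, $|H|^2$, $H\xi\cdot\xi$, and
$$P_0=|\xi|^4,\qquad P_1=|\xi|^2\Delta f,\qquad P_2=(\Delta f)^2.$$
The constraints $\sum\delta_iJ_i$ with $J=\nabla\Delta f,\ \xi\Delta f,\ H\xi,\ |\xi|^2\xi$ eliminate the first four. In particular,
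\begin{equation}\label{eq-red}
H\xi\cdot\xi\equiv-\tfrac12(P_0+P_1),\qquad |H|^2\equiv P_2+\tfrac32P_1+\tfrac12P_0.
\end{equation}
So an invariant form satisfies $E\equiv a_2P_2+a_1P_1+a_0P_0$. For $y\in\R$, introduce
$$\kappa(y)=\frac{n+(n+2)y}{2(n-1)},\qquad g_1(y)=y^2,\qquad g_2(y)=\kappa(y)^2-\frac{n(3y+1)}{2(n-1)},$$
$$L_{i,y}=P_2-g_i'(y)P_1-\big(g_i(y)-yg_i'(y)\big)P_0.$$
Expanding the squares and using \eqref{eq-red}, we have
\begin{equation}\label{eq-L}
L_{1,y}=(\Delta f-y|\xi|^2)^2,\qquad L_{2,y}\equiv\frac n{n-1}\big|\big(H+\kappa(y)\,\xi\xi^T\big)^\circ\big|^2.
\end{equation}

\begin{lemma}\label{lm-four}
If $E$ is valid, then $\varphi(y)=a_2\max(g_1(y),g_2(y))+a_1y+a_0\ge0$ for all $y\in\R$.
\end{lemma}
\begin{proof}
We first construct four families of profiles. Suppose that on a shell of width $\ell$ and volume $V$ we have $|f-c|\le C$ and $|\partial^\j f|\le C\ell^{-|\j|}$ for $1\le|\j|\le4$. With a cutoff in the shell, we can make $f$ equal to the constant $c$ beyond it. The contribution of the shell to the integral, before or after this change, is $O(e^c\ell^{-4}V)$. We call this the {\em cost}.

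Consider the functions in Table \ref{tab2}, where $\beta\neq0$, $\T=\R/\Z$, $r=(x_1^2+x_2^2)^{1/2}$, and for $n\ge3$,
$$w(x)=1+\sum_{a\in\{0\}^3\times\Z^{n-3}}|x-a|^{2-n}.$$
The series converges. At distance $\ell\ge1$ from $\{0\}^3\times\R^{n-3}$, it satisfies $\partial^\j(w-1)=O(\ell^{-1-|\j|})$. In the table, $\ell$ is comparable with the distance to the boundary when $\ell\to0$, and with the distance from the origin when $\ell\to\infty$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
$u$ & domain & range & cost, $\ell\to0$ & cost, $\ell\to\infty$\\ \hline
$(1-|x|^2)^\beta$ & $|x|<1$ & $\beta>3$ & $\ell^{\beta-3}$ & --\\ \hline
$(1+|x|^2)^\beta$ & $\R^n$ & $2\beta<4-n$ & -- & $\ell^{2\beta+n-4}$\\ \hline
$(\log r)^\beta$ & $r>1$ in $\R^2\times\T^{n-2}$ & $\beta>3$ & $\ell^{\beta-3}$ & $\ell^{-2}\log^\beta\ell$\\ \hline
$w^\beta$ & $(\R^3\times\T^{n-3})\setminus\{0\}$ & $(n-2)\beta<n-4$ & $\ell^{n-4-(n-2)\beta}$ & $\ell^{-1}$\\ \hline
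\end{tabular}
\caption{Profiles for weight four}\label{tab2}
\end{table}

The costs are summable over dyadic shells, so the integrals converge. Making $f$ constant beyond a shell at each end gives a function which can be regarded as periodic, with a large integer period. Passing to the limit shows that all four families are profiles. Normalize them by $\av{P_0}=1$. A direct computation gives
$$g_2-g_1=\frac{n(3y+1)((4-n)y-n+2)}{4(n-1)^2}=\frac{n(3\kappa-1)((4-n)\kappa-2)}{(n+2)^2}.$$
By continuity, we may assume that $y$, $\kappa(y)$, and $g_2(y)-g_1(y)$ are nonzero.

{\bf Case 1:} $g_2(y)>g_1(y)$. Put $\beta=1/\kappa(y)$. Then $(3-\beta)(4-n-2\beta)>0$, so one of the first two rows applies. For that profile, $H^\circ=-\kappa(y)(\xi\xi^T)^\circ$. Contracting with $\xi\xi^T$ and using \eqref{eq-red} gives $\av{P_1}=y$. Since $\av{L_{2,y}}=0$, we also have $\av{P_2}=g_2(y)$.

{\bf Case 2:} $g_2(y)<g_1(y)$. Put $\beta=-1/y$. Then $(\beta-3)((n-2)\beta+4-n)>0$. So either $\beta>3$, or $n\ge3$ and $(n-2)\beta<n-4$, and one of the last two rows applies. Since $u^{1/\beta}$ is harmonic, $\Delta f=y|\xi|^2$. Thus $\av{P_1}=y$ and $\av{P_2}=g_1(y)$.

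In both cases, $\varphi(y)=\av E\ge0$.
\end{proof}

We can now write down the SOS. The lemma implies $a_2\ge0$. If $a_2=0$, it implies $a_1=0$ and $a_0\ge0$. If $a_2>0$, let $y$ minimize the convex function $\varphi$. There are $\tau_1,\tau_2\ge0$ with sum $1$ such that $a_1=-a_2\sum\tau_ig_i'(y)$, and $\tau_i=0$ unless $g_i(y)$ attains the maximum. Then
$$E\equiv a_2(\tau_1L_{1,y}+\tau_2L_{2,y})+\varphi(y)P_0,$$
and we conclude by \eqref{eq-L}. This proves all the complete cases of Theorem \ref{th-main}.

\section{The incomplete cases}

\subsection{An obstruction to provability}

Let $m\ge2$. For $E\in\F_{2m,n}$ of order at most $m$, let $\lc(E)$ be the coefficient of $(\partial_1^mf)^2$. We write $\av{\cdot}_*$ for integrals evaluated at a profile $f^*$.

\begin{lemma}\label{lm-obs}
Let $T,\Sigma\in\F_{2m,n}$ be nonnegative, with $\lc(T)>0$ and $\lc(\Sigma)=0$. Let $f^*$ be a profile on which $\Sigma$ vanishes, with $\av{|\nabla f|^{2m}}_*=1$. Assume the following.
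\begin{itemize}
\item[(A)] The $m$-th order derivatives of $f^*$ are linearly independent modulo the span $V$ of the other monomials of weight $m$, evaluated at $f^*$.
\item[(B)] Every sequence of smooth periodic functions with $\av{|\nabla f|^{2m}}=1$, $\av\Sigma\to0$, and $\av T$ bounded satisfies $\liminf\av T\ge\av T_*$.
\end{itemize}
Then, for $\theta$ slightly less than $\av T_*$ and $M$ large, the form
$$E=T+M\Sigma-\theta|\nabla f|^{2m}$$
is valid but not provable.
\end{lemma}
\begin{proof}
Let $\eta$ be the vector of $m$-th order derivatives. At $f^*$, write $\eta=\eta'+\eta''$, where $\eta'$ is the componentwise orthogonal projection onto $V$ in $L^2(e^{f^*}\d x)$. By (A), the Gram matrix of $\eta''$ has smallest eigenvalue $c>0$. Choose $\theta$ with
$$\av T_*-c\,\lc(T)<\theta<\av T_*.$$

Suppose that $E\equiv S\ge0$. Then $E-S$ is a constraint of order at most $m$. Testing it with $\epsilon\sin x_1$ gives $\lc(S)=\lc(E)=\lc(T)$. Write
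$$S(\eta)=\eta^TK\eta+2\eta^TL+S_0,$$
where $K$ is a constant positive semidefinite matrix, and $L$ and $S_0$ have order less than $m$. At $f^*$, the entries of $L$ lie in $V$. Therefore
$$\av T_*-\theta=\av S_*=\av{S(\eta')}_*+\av{\eta''^TK\eta''}_*\ge c\,{\rm tr}K\ge c\,\lc(T),$$
a contradiction. So $E$ is not provable for any $M$.

If $E$ were invalid for arbitrarily large $M$, we would obtain periodic functions with $\av{|\nabla f|^{2m}}=1$, $\av T<\theta$, and $\av\Sigma<\theta/M$. This contradicts (B).
\end{proof}

We verify (B) with non-polynomial integrations by parts. In the limit they give a first-order equation which characterizes a probability measure, as in Stein's method \cite{Stein}. Below, $\phi\in C_c^\infty(\R)$, and terms containing $\phi(z)$ are defined to be zero where $\nabla f=0$.

\subsection{Weight at least eight}

First let $n=1$, $m\ge4$, and $k=2m$. Put
$$Q=f_1^{m-3}f_3-2f_1^{m-4}f_2^2+f_1^m,\qquad \Sigma=Q^2,\qquad T=\sum_{j=2}^m(f_1^{m-j}f_j)^2.$$
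Then $\lc(T)=1$ and $\lc(\Sigma)=0$. Where $f_1\ne0$, the function $z=f_2/f_1^2$ satisfies $z'=f_1(Q/f_1^m-1)$.

{\bf Step 1: the profile.} Define $f^*$ parametrically by $f^*=c-z$ and $\d x=-e^{z^2/2}\d z$, $z\in\R$. Then $f_1=e^{-z^2/2}$ and $f_j=f_1^j\pi_j(z)$, where
$$\pi_1=1,\qquad \pi_{j+1}=jz\pi_j-\pi_j'.$$
In particular, $\pi_2=z$, $\pi_3=2z^2-1$, and $Q=0$. The measure $uf_1^k\,\d x$ becomes the Gaussian measure
$$\gamma=e^{c-z-(k-1)z^2/2}\,\d z,$$
and we choose $c$ so that it has mass $1$. All the integrals converge and $B\to0$, so $f^*$ is a profile. Since $\deg\pi_j=j-1$, every monomial of weight $m$ other than $f_m$ is $f_1^m$ times a polynomial in $z$ of degree at most $m-2$. This proves (A).

{\bf Step 2: the limit measure.} Take a sequence as in (B). Let $\nu$ be the law of $z$ under $uf_1^k\,\d x$. These laws are tight, since $\int z^2\d\nu\le\av T$. Put $I_j(\phi)=\av{f_jf_1^{k-j}\phi(z)}$. For $1\le j<m$, the function $J=f_jf_1^{k-1-j}\phi(z)$ tends to $0$ at the zeros of $f_1$. Where $f_1\ne0$,
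$$\delta J=f_{j+1}f_1^{k-1-j}\phi+f_jf_1^{k-j}\big[(1+(k-1-j)z)\phi-\phi'\big]+f_jf_1^{m-j}\phi'Q.$$
Integrate over the components of $\{f_1\ne0\}$, and apply the Cauchy-Schwarz inequality to the last term. We obtain
\begin{equation}\label{eq-rec}
I_{j+1}(\phi)=I_j\big(\phi'-(1+(k-1-j)z)\phi\big)+o(1).
\end{equation}
For $j=1$, this says that every weak limit $\nu_\infty$ satisfies
$$\int\big[\phi'-(1+(k-1)z)\phi\big]\d\nu_\infty=0.$$
The only probability measure solving this equation is $\gamma$. So $\nu\to\gamma$. By induction from \eqref{eq-rec} and integration by parts in $z$, we have $I_j(\phi)\to\int\pi_j\phi\,\d\gamma$ for $j\le m$.

{\bf Step 3: the lower bound.} Completing the square,
$$\av{(f_1^{m-j}f_j)^2}\ge2I_j(\phi)-\int\phi^2\d\nu\longrightarrow\int(2\pi_j\phi-\phi^2)\,\d\gamma.$$
The supremum of the right side over $\phi$ is $\int\pi_j^2\d\gamma$. Summing over $j$ proves (B). Lemma \ref{lm-obs} gives a valid form $E\in\F_{2m,1}$ which is not provable.

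{\bf Step 4: all dimensions.} For $\omega\in\R^n$, let $E_\omega$ be obtained from $E$ by substituting $(\omega\cdot\nabla)^jf$ for $f_j$. For $\omega\in\Z^n$, integration along closed lines of the torus shows that $E_\omega$ is valid. By homogeneity and continuity, this holds for all $\omega$. Hence
$$\bar E=\int_{|\omega|=1}E_\omega\,\d\omega$$
is valid and invariant. On functions of $x_1$ alone, it is a positive multiple of $E$. Constraints and nonnegative forms remain so when restricted to functions of fewer variables. Therefore $\bar E$ is not provable.

\subsection{Invariant forms of weight six}

Let $n\ge2$ and $m=3$. Write $\xi=\nabla f$, $H=\nabla^2f$, and $b=\Delta f/(n+4)$. Put
$$Y=5b\xi-H\xi,\qquad \Sigma=|\xi|^2|H^\circ|^2-\frac n{n-1}|H^\circ\xi|^2+|Y|^2,\qquad T=|\nabla b|^2+|\xi|^2b^2.$$
The forms $\Sigma$ and $T$ are invariant, with $\lc(T)>0$ and $\lc(\Sigma)=0$. Where $\xi\ne0$, define
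$$z=b/|\xi|^2,\qquad Z=H-b\,(I+4\xi\xi^T/|\xi|^2).$$
Take $\xi=e_1$, and let $v=(H_{1i})_{i\ge2}$ and $H_\perp=(H_{ij})_{i,j\ge2}$. Then
$$\Sigma=|H_\perp^\circ|^2+\frac{2n-3}{n-1}|v|^2+(H_{11}-5b)^2.$$
This is a positive semidefinite quadratic form in $H$ which vanishes exactly when $Z=0$. By invariance and homogeneity, $\Sigma\ge0$ and
\begin{equation}\label{eq-Z}
|\xi|^2|Z|^2\le C\Sigma.
\end{equation}

{\bf Step 1: the profile.} Let $f^*=c-|x|^6/6$, with $c$ chosen so that $\av{|\xi|^6}_*=1$. It is a profile by Lemma \ref{lm-Rn}. We have
$$\xi=-|x|^4x,\qquad b=-|x|^4,\qquad z=-|x|^{-6},\qquad Z=0,\qquad T=(16z^4+z^2)|\xi|^6.$$
The law of $z$ under $u|\xi|^6\d x$ is the probability measure $\gamma$ on $z<0$ with density proportional to
\begin{equation}\label{eq-dens}
|z|^{-6-n/6}e^{1/(6z)}.
\end{equation}
The third derivatives of $f^*$ are homogeneous of degree $3$, while the other monomials of weight $3$ have degree $9$ or $15$. Any cubic form can be written as $P=h_3+|x|^2h_1$ with $h_i$ harmonic of degree $i$, and
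$$P(\partial)|x|^6=48h_3+24(n+4)|x|^2h_1.$$
So the third derivatives are linearly independent, and (A) holds.

{\bf Step 2: the derivative of $b$.} Take a sequence as in (B). Let $\nu$ be the law of $z$ under $u|\xi|^6\d x$. Again $\int z^2\d\nu\le\av T$, so these laws are tight. The function $\Psi=|\xi|^2\phi(z)$ is Lipschitz, and where $\xi\ne0$,
$$\nabla\Psi=2(\phi-z\phi')H\xi+\phi'\nabla b.$$
Thus $\av{|\nabla\Psi+\Psi\xi|^2}$ is bounded. Since $\av{|Y|^2}\to0$, integration by parts gives $\av{\Psi\,\div Y}\to0$. On the other hand, $\div H=(n+4)\nabla b$, so
$$\div Y=-(n-1)\,\xi\cdot\nabla b+5(n+4)b^2-|H|^2=-(n-1)(\xi\cdot\nabla b-4b^2)+O(|b||Z|+|Z|^2).$$
By \eqref{eq-Z} and $n\ge2$, we conclude that
\begin{equation}\label{eq-weak}
\av{|\xi|^2\phi(z)\,\xi\cdot\nabla b}=\int4z^2\phi\,\d\nu+o(1).
\end{equation}

{\bf Step 3: the limit measure.} Using $H\xi\cdot\xi=5z|\xi|^4+O(|\xi|^2|Z|)$, we have
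$$u^{-1}\div(u|\xi|^2\Psi\xi)=|\xi|^6\big[(1+(n+24)z)\phi-10z^2\phi'\big]+|\xi|^2\phi'\,\xi\cdot\nabla b+O(|\xi|^4|Z|).$$
Integrate, and apply \eqref{eq-weak} to $\phi'$. Every weak limit $\nu_\infty$ then satisfies
\begin{equation}\label{eq-stein}
\int\big[(1+(n+24)z)\phi-6z^2\phi'\big]\d\nu_\infty=0.
\end{equation}
On each open half-line, the solutions of \eqref{eq-stein} are the multiples of \eqref{eq-dens}. This density is not integrable as $z\downarrow0$, so $\nu_\infty$ has no mass on $z>0$. The measure $\gamma$ solves \eqref{eq-stein} on all of $\R$, and the point mass at $0$ does not. Hence $\nu_\infty=\gamma$.

{\bf Step 4: the lower bound.} From $|\nabla b|^2\ge2\Psi\,\xi\cdot\nabla b-\Psi^2|\xi|^2$ and \eqref{eq-weak},
$$\liminf\av T\ge\int(8z^2\phi-\phi^2+z^2)\,\d\gamma.$$
The supremum over $\phi$ is $\int(16z^4+z^2)\,\d\gamma=\av T_*$. This proves (B). Lemma \ref{lm-obs} gives a valid invariant form of weight $6$ which is not provable.

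\subsection{General forms of weight four}

It suffices to treat $n=2$. Indeed, a valid form stays valid in more variables by Fubini's theorem, and a certificate would restrict to two variables. Denote the variables by $x,y$, and let $s=f_x$, $t=f_y$, and $b=1/\sqrt3$. Put
$$Q_1=f_{xx}+\tfrac23s^2-bt^2,\qquad Q_2=f_{xy}+\tfrac23st,\qquad Q_3=f_{yy}+\tfrac23t^2-bs^2.$$

\begin{lemma}
For large $M$, the form $E=M(Q_1^2+Q_2^2+Q_3^2)-(s^2+t^2)^2$ is valid but not provable.
\end{lemma}
\begin{proof}
Let $J(s,t)$ be positively homogeneous of degree $3$ and smooth away from the origin. By Euler's identity,
\begin{equation}\label{eq-xy}
\delta_xJ=bt^2J_s-sJ+J_sQ_1+J_tQ_2,\qquad \delta_yJ=bs^2J_t-tJ+J_sQ_2+J_tQ_3.
\end{equation}

{\bf Validity.} Suppose that $E$ is invalid for arbitrarily large $M$. Then there are periodic functions with $\av{|\nabla f|^4}=1$ and $\av{Q_i^2}\to0$. The laws of $\nabla f/|\nabla f|$ under $u|\nabla f|^4\d x\,\d y$ have a subsequential limit $\nu$, which is a probability measure on the circle. By \eqref{eq-xy}, $\nu$ annihilates $bt^2J_s-sJ$ and $bs^2J_t-tJ$.

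Take $J=t^3\phi(s/t)$ in the first expression. It shows that the image of $t^4\nu$ under $z=s/t$ is $c_1e^{-z^2/(2b)}\d z$. Symmetrically, the image of $s^4\nu$ under $1/z$ has the same form, with a constant $c_2$. Comparing the two on $z\ne0$, we obtain
$$c_1z^4e^{-z^2/(2b)}=c_2z^{-2}e^{-1/(2bz^2)}.$$
Hence $c_1=c_2=0$. Then $(s^4+t^4)\nu=0$, a contradiction.

{\bf Unprovability.} Suppose that $E-R\ge0$ for a constraint $R$. Then $R$ has order at most $2$. By averaging, we may assume that it is even under $y\mapsto-y$. We claim that $R$ is a combination of $\delta_x(s^3)$, $\delta_x(st^2)$, $\delta_y(t^3)$, $\delta_y(s^2t)$, and
$$R_0=\delta_x(sf_{yy})-\delta_y(sf_{xy})=f_{xx}f_{yy}-f_{xy}^2+s^2f_{yy}-stf_{xy}.$$
Testing with small sine waves shows that the part of $R$ quadratic in the Hessian vanishes on matrices of rank one. So this part is a multiple of the determinant. After subtracting multiples of the five constraints, we are left with
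$$a_0stf_{xy}+a_1s^4+a_2s^2t^2+a_3t^4.$$
Test successively with $f=\sin x$, $\sin y$, $\sin x+\sin y$, and $\sin(x+y)$. This gives $a_1=a_3=a_2=a_0=0$ and proves the claim.

For a form $F$ of order at most $2$, let $\hat F(s,t)$ be its restriction to $Q_1=Q_2=Q_3=0$. Define
$$\ell(F)=(1-b)\big(\hat F(1,0)+\hat F(0,1)\big)+\tfrac b2\big(\hat F(1,1)+\hat F(1,-1)\big).$$
Then $\ell(s^4)=\ell(t^4)=1$ and $\ell(s^2t^2)=b$. The restrictions of $\delta_x(s^3)$, $\delta_x(st^2)$, and $R_0$ are
$$3bs^2t^2-s^4,\qquad bt^4-s^2t^2,\qquad b^2s^2t^2+\tfrac b3(s^4-2t^4).$$
Since $3b^2=1$, $\ell$ annihilates all three. By symmetry it annihilates the other two constraints. Thus $0\le\ell(E-R)=-2-2b$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{th-main}.

\section{Inequalities with a parameter}

\subsection{The third derivative along the nonlinear heat equation}

In a complete case, the procedure gives the exact range of a parameter, as in the following example.

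\begin{theorem}\label{th-third}
Let $p>0$. The inequality $\frac{\d^3}{\d t^3}S_p(u)\ge0$ holds for all smooth positive solutions of $u_t=(u^p)_{xx}$ on the circle if and only if
$$p\le p_*=\frac{74+\sqrt{865}}{87}\approx1.1886.$$
\end{theorem}
\begin{proof}
Let $a=pu^{p-1}$, $v=af_1$, and $w=v_x$. Then
$$(u^p)_x=uv,\qquad a_x=(p-1)v,\qquad w_t=aw_{xx}+2pvw_x+(p+1)w^2.$$
Integration by parts gives $S_p'=\int uv^2$ and $S_p''=-2p\int u^pw^2$, as in \cite{ST}. Further,
\begin{align*}
\frac{\d}{\d t}\int u^pw^2&=\int\big[(1-p)(uv^2w^2+2u^pvww_x)-2u^paw_x^2+2(p+1)u^pw^3\big]\\
&=\int u^p\big[(3p+1)w^3-2aw_x^2\big].
\end{align*}
Write $w=ah$ and $w_x=am_3$, so that $h=f_2+(p-1)f_1^2$ and $m_3=h_x+(p-1)f_1h$. Put $m_1=f_1^3$, $m_2=f_1h$, and $q=(3p+1)/2$. With respect to the weight $u^{4p-3}$, the constraints obtained from $f_1^5$, $f_1^3h$, and $f_1h^2$ are
$$5m_1m_2+(2-p)m_1^2,\qquad 3m_2^2+m_1m_3+m_1m_2,\qquad h^3+2m_2m_3+pm_2^2.$$
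Using the last one, we have
$$S_p'''=4p^4\int u^{4p-3}(m_3^2-qh^3)=4p^4\int u^{4p-3}\big[(m_3+qm_2)^2-\sigma^2m_2^2\big],$$
where $\sigma=\frac12\sqrt{(3p+1)(p+1)}$.

Let $G$ be a Gram matrix of $m_1,m_2,m_3$ satisfying the first two constraints, with $G_{11}=1$ and $G_{22}=r^2$. Then $G_{12}=\beta=(p-2)/5$, $r\ge|\beta|$, and $G_{13}+qG_{12}=(q-1)\beta-3r^2$. By the Cauchy-Schwarz inequality, the value of the bracket at $G$ is at least
$$(3r^2-(q-1)\beta)^2-\sigma^2r^2.$$
For each $r>|\beta|$, equality holds for the positive semidefinite $G$ in which $m_3+qm_2$ is proportional to $m_1$. Therefore the condition
\begin{equation}\label{eq-cond}
3r^2-\sigma r-(q-1)\beta\ge0\quad\hbox{for all } r\ge|\beta|
\end{equation}
is sufficient. For $p\ne\frac34$ it is also necessary, by Lemma \ref{lm-six} applied to $(4p-3)f$ and by continuity in $r$.

The quadratic in \eqref{eq-cond} has vertex $\sigma/6$ and discriminant $(87p^2-148p+53)/20$. We consider four ranges.
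\begin{itemize}
\item If $p\le\frac34$, then $\sigma/6<|\beta|$. The value at $r=|\beta|$ is $|\beta|(\frac{9p+7}{10}-\sigma)>0$, so \eqref{eq-cond} holds.
\item If $\frac34\le p\le p_*$, the discriminant is nonpositive, so \eqref{eq-cond} holds.
\item If $p_*<p\le2$, the discriminant is positive and $\sigma/6>|\beta|$, so \eqref{eq-cond} fails.
\item If $p>2$, the value at $r=\beta$ is $-\beta(\frac{9p+7}{10}+\sigma)<0$, so \eqref{eq-cond} fails.
\end{itemize}
Every smooth positive periodic function is the initial value of a smooth positive solution. The theorem follows.
\end{proof}

\subsection{Parameter ranges in high order}

For fixed $n$ and $m$, a parameter range produced by the procedure is semialgebraic. The true range can be much more complicated. Call $\Phi\subset\R$ {\em effectively closed} if its complement is the union of a recursively enumerable family of open intervals with rational endpoints.

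\begin{theorem}\label{th-univ}
A set $\Phi\subset\R$ is effectively closed if and only if there exist $m$ and a form $E_\mu\in\F_{2m,1}$, with coefficients in $\Q[\mu]$, such that $\Phi=\{\mu: E_\mu\hbox{ is valid}\}$.
\end{theorem}

For example, remove from $\R$ the intervals $(j-\frac12,j+\frac12)$, where $j$ runs through a recursively enumerable set which is not recursive. Then the integers $\mu$ for which $E_\mu$ is valid are not recursively enumerable. So in this fixed weight, no sound system with effectively checkable certificates proves all valid forms with rational coefficients.

\begin{proof}
A form is invalid if and only if $\av{E_\mu}<0$ for some trigonometric polynomial $f$ with rational coefficients. For each such $f$, $\av{E_\mu}$ is a polynomial in $\mu$ with computable coefficients. Hence the range of validity is effectively closed.

Conversely, let $\Phi$ be effectively closed. We construct $E_\mu$ in five steps.

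{\bf Step 1: a Diophantine description.} By compactness, the integer pairs $(w_1,w_2)$ with $w_1\ge1$ and $[\frac{w_2-1}{w_1},\frac{w_2+1}{w_1}]\cap\Phi=\emptyset$ form a recursively enumerable set. The Davis-Putnam-Robinson-Matiyasevich theorem \cite{Mat} states that every such set is the projection of the integer zeros of a polynomial $D_0\in\Z[w_1,\ldots,w_r]$. Put $D(\mu,w)=D_0(w)^2+(w_1\mu-w_2)^2$. If $\mu\in\Phi$, then $D\ge1$ on $\Z^r$. If $\mu\notin\Phi$, then $D\le\frac14$ at some point of $\Z^r$.

{\bf Step 2: an oscillatory integral.} For $\lambda=(\lambda_0,\ldots,\lambda_r)\in\R^{r+1}$, put
$$\Lambda=3r+6+\mu^2+|\lambda|^2,\qquad \tau=3+\frac1{1+\lambda_0^2},\qquad (b_0,\ldots,b_{r+1})=(0,\tau\lambda_1,\ldots,\tau\lambda_r,\tau).$$
Let $P_\epsilon(X)=\epsilon/(X^2+\epsilon^2)$, and let $K=\Lambda^N$ with $N$ to be chosen. Define
$$W=K\sum_iP_{K^{-2}}(X-b_i)+\big(4D(\mu,\lambda_1,\ldots,\lambda_r)-2\big)P_1(X),$$
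$$\Gamma(\varphi)=\frac1\pi\int_\R W\sin^2(X+\varphi)\,\d X.$$
We use the formula
$$\frac1\pi\int_\R P_\epsilon(X-b)\sin^2(X+\varphi)\,\d X=\frac{1-e^{-2\epsilon}}2+e^{-2\epsilon}\sin^2(b+\varphi),$$
whose value lies in $[0.4,0.6]$ when $\epsilon=1$.

If $\mu\notin\Phi$, choose $\tau=\pi$ and integers $\lambda_1,\ldots,\lambda_r$ with $D\le\frac14$. Then $\Gamma(0)\le(r+2)/K-0.4<0$.

If $\mu\in\Phi$, we claim that $\Gamma(\varphi)\ge0.4$ for all $\lambda$ and $\varphi$. This is clear if $D\ge\frac34$. Otherwise, the mean value theorem gives some $i\ge1$ with ${\rm dist}(\lambda_i,\Z)\ge\Lambda^{-N_0}$, where $N_0$ depends only on the polynomial $D$. Let $\sigma=\max_j|\sin(b_j+\varphi)|$. Since $b_0=0$, each $b_j$ is within $\pi\sigma$ of $\pi\Z$. In particular $|\tau-\pi|\le\pi\sigma$, and so ${\rm dist}(\lambda_i,\Z)\le\sigma(1+|\lambda_i|)\le\sigma\Lambda$. With $N=2N_0+4$, we obtain $\Gamma\ge e^{-2}K\sigma^2-1.2\ge0.4$.

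{\bf Step 3: a pointwise inequality.} Let $\rho\neq0$, $X$, $\lambda$, and $\psi$ be smooth functions of $x$. A dot denotes $\rho^{-1}\d/\d x$. Put
$$\Theta=(\ddot\psi+\psi)^2+\big((\dot X-1)^2+|\dot\lambda|^2+(\dot\rho/\rho)^2\big)(\psi^2+\dot\psi^2).$$
Let $e=(\cos X,\sin X)^T$, $e^\perp=(-\sin X,\cos X)^T$, and $Z=\psi e+\dot\psi e^\perp$. Then
$$\dot Z=(\ddot\psi+\psi)e^\perp+(\dot X-1)(\psi e^\perp-\dot\psi e),$$
so $|\dot Z|\le2\Theta^{1/2}$. Define the matrices
$$\mathbf\Gamma=\frac1\pi\int_\R Wee^T\d X,\qquad F(X,\lambda)=\int_{-\infty}^X(Wee^T-P_1\mathbf\Gamma)\,\d X.$$
For $\mu\in\Phi$, Step 2 gives $\mathbf\Gamma\succeq0.4I$. We have $|W|+|\nabla_\lambda W|\le\Lambda^CP_1(X)$. Also, $F$ and $\nabla_\lambda F$ vanish at both $X=\pm\infty$. After increasing $C$, which is independent of $\mu$, it follows that
$$|F|+|\partial_XF|+|\nabla_\lambda F|\le\Lambda^CP_1^{1/2}.$$
Hence, for $\mu\in\Phi$ and a sufficiently large fixed integer $N_1$, the function $J=\rho^{-1}Z^TFZ$ satisfies
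\begin{equation}\label{eq-flux}
\frac{\d J}{\d x}=W\psi^2-P_1Z^T\mathbf\Gamma Z+O\big(\Lambda^CP_1^{1/2}|Z|\Theta^{1/2}\big)\le W\psi^2+\Lambda^{N_1}\Theta.
\end{equation}

{\bf Step 4: the form.} Fix an even $d\ge r+4$. Put $g=f_{d-1}/f_d$ and $c_i=\sum_{j=0}^{d-i}(-g)^jf_{i+j}/j!$, and substitute
$$\rho=c_1,\qquad X=c_1g,\qquad \lambda_i=c_{i+2}/c_1^{i+2}.$$
These are rational functions of the $f_j$, homogeneous of weights $1$, $0$, and $0$. The rational function $W$ has a denominator $W_0\in\Q[\mu,X,\lambda]$ which is positive everywhere. For a large integer $a$,
$$U=(f_d^dc_1)^aW_0$$
is a homogeneous polynomial in the $f_j$, divisible by the polynomial $f_d^dc_1$ and hence by $f_d$. All of $\rho^{\pm1}$, $X$, $\lambda$, $W$ and their $x$-derivatives belong to $\Q[\mu,f_1,f_2,\ldots][U^{-1}]$. Now set
$$\psi=u^{1/2}U^{N_2}f_{d+1},\qquad E_\mu=u^{-1}(W\psi^2+\Lambda^{N_1}\Theta).$$
For large $N_2$, both $E_\mu$ and $u^{-1}\rho^{-1}\Lambda^C(\psi^2+\dot\psi^2)$ are polynomials divisible by $U$, where $C$ is taken to be an integer. The form $E_\mu$ has even weight, twice that of $U^{N_2}f_{d+1}$.

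Let $\mu\in\Phi$ and let $f$ be periodic. Then $E_\mu=0$ where $U=0$, and $J$ tends to $0$ at these points. Integrating \eqref{eq-flux} over the components of $\{U\ne0\}$, or over a period if $U$ has no zero, gives $\av{E_\mu}\ge0$.

{\bf Step 5: a counterexample for $\mu\notin\Phi$.} Fix $\lambda$ with $\Gamma(0)<0$. For $\psi_0=\chi(x/L)\sin x$ and large $L$, we have
\begin{equation}\label{eq-neg}
\int_\R\big[W\psi_0^2+\Lambda^{N_1}(\psi_0''+\psi_0)^2\big]\d x<0,
\end{equation}
since the first term tends to $\pi\Gamma(0)$ and the second is $O(1/L)$. Let
$$f^0=x+\sum_{i=0}^r\frac{\lambda_ix^{i+2}}{(i+2)!}-\frac{x^d}{d!}.$$
For this function, $g=x$, and Taylor's formula gives $c_i=f^0_i(0)$. So $\rho=1$, $X=x$, $\lambda$ has the prescribed value, and $U=W_0>0$. Choose $\zeta$ with $\zeta^{(d+1)}=e^{-f^0/2}W_0^{-N_2}\psi_0$, and put $f=f^0+\epsilon\zeta$. For small $\epsilon$, $f$ is a polynomial of degree $d$ with negative leading coefficient on each tail, so $e^f\in\A_1$. The integrand vanishes outside the support of $\psi_0$, and $\psi/\epsilon\to\psi_0$ in $C^2$. Thus $\epsilon^{-2}\av{E_\mu}$ tends to the integral in \eqref{eq-neg}. By Lemma \ref{lm-Rn}, $E_\mu$ is not valid.
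\end{proof}

\section{Comparison with existing results}

In \cite{GYG}, the concavity of the R\'enyi entropy power is reduced by the Cauchy-Schwarz inequality to \eqref{eq-main}, with $\alpha=3p-2$ and an invariant form of weight $4$. Let $\alpha\ne0$ in the periodic setting, or $\alpha>0$ on $\R^n$. Theorem \ref{th-main} shows that no constraint is missing for the reduced inequality, in any dimension. The subsequent passage in \cite{GYG} to forms in two fixed variables leads to the class of Section 4.4, which is incomplete.

In \cite{GYG1}, the procedure fails for the fifth derivative of Shannon's entropy when $n=1$ and for the fourth when $n=2$. The first inequality was later disproved by Gu-Sellke \cite{GS}. Both lie in incomplete classes, where no general principle allows one to infer falsity from such a failure.

Necessary conditions for particular inequalities were obtained from power-law profiles by Laugesen \cite{Lau} and J\"ungel-Matthes \cite{JM}. Hilder-Jansen \cite{HJ} used steady states and travelling waves for this purpose, and also worked with non-polynomial integrands. Section 3 follows the idea of testing on truncated singular profiles. Its new point is that there are enough profiles to match the whole dual of the semidefinite program. Related moment relaxations of integral inequalities appear in \cite{Fan}.

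Some of the incomplete cases follow from Hilbert's theorem, by an argument like that of Terpstra \cite{Ter}. One takes a quadratic form in the $m$-th derivatives of $\sqrt u$ whose symbol is nonnegative but not an SOS. This needs $n\ge3$ and gives no invariant example. In the examples of Section 4, the obstruction is nonlinear.

Sufficient ranges for higher derivatives of the R\'enyi and Tsallis entropies along the linear heat equation are given in \cite{WYG,Hung}. Theorem \ref{th-third} concerns the nonlinear equation and is exact. In Theorem \ref{th-univ}, the use of the sine to detect integers goes back to Richardson \cite{Rich}. Reductions from Hilbert's tenth problem have also been given for graph density inequalities \cite{HN} and for the stability of homogeneous vector fields \cite{SLL}.

\section{Conclusion}

We have determined the orders and dimensions in which integration by parts and pointwise positivity prove all inequalities \eqref{eq-main}. For invariant integrands, the procedure is a decision method for second derivatives in every dimension and for third derivatives in dimension one. It misses true inequalities in every higher case.

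The results have three limitations. First, they concern a single integral, so they do not decide whether the Cauchy-Schwarz step in \cite{GYG} loses information. Second, the unprovable forms are constructed for the purpose, and we do not claim that they are derivatives of a classical entropy. Third, the weight in Theorem \ref{th-univ} is large and has not been estimated. For $n=1$, validity is decidable up to weight $6$, and we do not know whether it is decidable in weight $8$.

\begin{thebibliography}{99}
\bibitem{CG} F. Cheng and Y. Geng, Higher order derivatives in Costa's entropy power inequality, {\em IEEE Trans. Inf. Theory} 61 (2015), 5892--5905.
\bibitem{Costa} M. H. M. Costa, A new entropy power inequality, {\em IEEE Trans. Inf. Theory} 31 (1985), 751--760.
\bibitem{Fan} G. Fantuzzi, Verification of some functional inequalities via polynomial optimization, arXiv:2201.00362.
\bibitem{GS} Y. Gu and M. Sellke, A counterexample to the Gaussian completely monotone conjecture, arXiv:2605.11656.
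\bibitem{GYG1} L. Guo, C.-M. Yuan, and X.-S. Gao, Prove Costa's entropy power inequality and high order inequality for differential entropy with semidefinite programming, arXiv:2004.08543.
\bibitem{GYG2} L. Guo, C.-M. Yuan, and X.-S. Gao, Lower bound on derivatives of Costa's differential entropy, arXiv:2007.10145.
\bibitem{GYG} L. Guo, C.-M. Yuan, and X.-S. Gao, A generalization of the concavity of R\'enyi entropy power, arXiv preprint, March 2021.
\bibitem{HN} H. Hatami and S. Norine, Undecidability of linear inequalities in graph homomorphism densities, {\em J. Amer. Math. Soc.} 24 (2011), 547--565.
\bibitem{Hilbert} D. Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, {\em Math. Ann.} 32 (1888), 342--350.
\bibitem{HJ} B. Hilder and J. Jansen, Positivity of solutions to the thin-film equation for $n\ge\frac{87}{38}$, arXiv:2612.22845.
\bibitem{Hung} L.-C. Hung, Generalization of completely monotone conjecture for Tsallis entropy, arXiv:2212.09269.
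\bibitem{JM} A. J\"ungel and D. Matthes, An algorithmic construction of entropies in higher-order nonlinear PDEs, {\em Nonlinearity} 19 (2006), 633--659.
\bibitem{Lau} R. S. Laugesen, New dissipated energies for the thin fluid film equation, {\em Commun. Pure Appl. Anal.} 4 (2005), 613--634.
\bibitem{Mat} Y. Matiyasevich, {\em Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{Rich} D. Richardson, Some undecidable problems involving elementary functions of a real variable, {\em J. Symbolic Logic} 33 (1968), 514--520.
\bibitem{ST} G. Savar\'e and G. Toscani, The concavity of R\'enyi entropy power, {\em IEEE Trans. Inf. Theory} 60 (2014), 2687--2693.
\bibitem{SLL} I. O. Shevchenko, J. Liu, and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.
\bibitem{Stein} C. Stein, A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, {\em Proc. Sixth Berkeley Symp.}, Vol. 2 (1972), 583--602.
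\bibitem{Ter} F. J. Terpstra, Die Darstellung biquadratischer Formen als Summen von Quadraten mit Anwendung auf die Variationsrechnung, {\em Math. Ann.} 116 (1939), 166--180.
\bibitem{WYG} H. Wu, L. Yu, and L. Guo, On the complete monotonicity of R\'enyi entropy, arXiv:2312.01819.
\bibitem{ZAG} X. Zhang, V. Anantharam, and Y. Geng, Gaussian optimality for derivatives of differential entropy using linear matrix inequalities, {\em Entropy} 20 (2018), 182.
\end{thebibliography}

\end{document}
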